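# COMPLETE DIMENSION REDUCTION AND THE COMPLEXITY OF MINISUM MULTIFACILITY LOCATION WITH A GENERAL METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coincidence conditions infer from the weights of a minisum multifacility location problem that certain facilities may be identified, whatever the metric and the known locations. We characterize all such identifications for unconstrained problems with one symmetric metric and weights of arbitrary sign. They lead to a unique reduced network. The treewidth $t$ of the interactions among its new facilities governs the complexity of the problem in finite metric spaces. For fixed weights and $N$ sites, the shortest min-plus recursion for the optimal value has length $\Theta(N^{t+1})$. If $\mathrm{FPT}\neq\mathrm{W}[1]$, the optimal value is computable in polynomial time on a recursively enumerable class of rationally weighted networks if and only if $t$ is bounded on the class. The algorithm does not have to find the coincidences, and finding them is hard. With three existing facilities and positive weights written in binary, it is NP-hard to tell networks that reduce to at most nine new facilities from networks that admit no coincidence at all.

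**Key words.** facility location, coincidence conditions, dimension reduction, treewidth, dynamic programming, NP-completeness

**AMS subject classifications.** 90B80, 90C35, 90C39, 90C60, 68Q17

Fliege [6] gave a polynomial time flow test which is sufficient for a given set of facilities to coincide under every symmetric metric. He observed that the test saves computation, and he expected the choice of the candidate set to be harder than the test. This leaves three questions. Which coincidences follow from the weights alone? How much of the difficulty of the location problem do they remove? Can they be found efficiently?

We answer these questions for unconstrained problems with one symmetric metric. A necessary and sufficient condition is derived in § 2, and the reduced network in § 3. The main results are Theorems 4.2 and 4.3, which concern finite metric spaces. They show that complete collapsing followed by dynamic programming gives the optimal exponent among all min-plus recursions. If $\mathrm{FPT}\ne\mathrm W[1]$, bounded treewidth after collapsing also accounts for every recursively enumerable class of weights on which the optimal value is computable in polynomial time. In § 5 we prove that finding the coincidences is NP-hard. Our approach is modeled on the theory of cores in constraint satisfaction [1, 8], with which it is compared in § 4.4.

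## 1. Preliminaries

The notation follows [6] where possible. We write $[M]:=\{1,\dots,M\}$.

**1.1. Networks.** A *network* $G=(F,\omega)$ consists of a finite node set $F$ and a real weight $\omega_{fg}$ for each two-element subset $fg$ of $F$. The set $F$ is the disjoint union of a nonempty set $A$ of *existing facilities* and a possibly empty set $V$ of *new facilities*. The *edges* are the pairs of nonzero weight. Edges inside $A$ are allowed, since collapsing produces them. The *interaction graph* $I(G)$ consists of $V$ and the edges inside $V$.

Networks that are compared with each other have the same set $A$. *All maps between node sets are required to fix $A$ pointwise.*

A *weak metric* is a symmetric nonnegative function that vanishes on the diagonal and satisfies the triangle inequality. The weak metrics on $F$ form a polyhedral cone $\mathcal M(F)$. The metric $\mathbf 1$, in which all distinct nodes have distance 1, is an interior point of this cone. We put
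$$\langle\omega,\delta\rangle:=\sum_{fg}\omega_{fg}\,\delta(f,g)$$
and write $\omega\preceq\omega'$ if $\langle\omega,\delta\rangle\le\langle\omega',\delta\rangle$ for all $\delta\in\mathcal M(F)$.

This is a flow condition. By the theorem of Iri and of Onaga and Kakusho [13, 21], $\omega\preceq\omega'$ holds if and only if there is an undirected multicommodity flow with demands $\max\{\omega-\omega',0\}$ and capacities $\max\{\omega'-\omega,0\}$.

A map $\varphi:F\to F'$ transports weights: $(\varphi\omega)_{f'g'}$ is the total weight of the pairs mapped onto $f'g'$. Pairs mapped to a single node are dropped. Thus
$$\langle\varphi\omega,\delta\rangle=\sum_{fg}\omega_{fg}\,\delta(\varphi(f),\varphi(g)).$$
Since $\delta(\varphi(\cdot),\varphi(\cdot))$ is again a weak metric, transport preserves $\preceq$. An *isomorphism* from $(F,\omega)$ to $(F',\omega')$ is a bijection $\varphi$ with $\varphi\omega=\omega'$.

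**1.2. The Problem.** An *instance* consists of a finite set $X$ of sites, a weak metric $d$ on $X$, and known locations $x_a\in X$ $(a\in A)$. A *placement* is a map $x:F\to X$ that extends the known locations. Its cost is
$$\Psi(x):=\sum_{fg}\omega_{fg}\,d(x_f,x_g),$$
and the least cost is denoted by $\operatorname{opt}(G)$. Two networks are *equivalent* if they have the same optimal value in every instance.

**1.3. Valid Partitions.** A partition $\Pi$ of $F$ is *compatible* if no block contains two existing facilities. Let $\pi$ send each node to its block, where the block of $a\in A$ is again called $a$. *Collapsing* $\Pi$ produces the network $G/\Pi:=(\Pi,\pi\omega)$.

We call $\Pi$ *valid* if $G/\Pi$ is equivalent to $G$. This means that every instance has an optimal placement that is constant on each block. Valid partitions can also be used in infinite spaces, because the definition applies to the finitely many sites occupied by any given placement.

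A pair of nodes is a *coincidence* if the partition with this pair as its only nontrivial block is valid. Refinements of valid partitions are valid. A network without coincidences is *irreducible*.

**1.4. Treewidth.** A *tree decomposition* of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The *treewidth* $\operatorname{tw}$ is the least possible size of a largest bag, minus one. The empty graph has treewidth $-1$.

A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. By a theorem of Seymour and Thomas [23], a graph of treewidth $t\ge0$ has a bramble such that every set of at most $t$ vertices is disjoint from one of its members.

## 2. A Necessary and Sufficient Coincidence Condition

The classical conditions exhibit one way of moving facilities that never increases the cost. To obtain all coincidences, the move has to be chosen at random. By a *value* of a random map we mean a map that is taken with positive probability.

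**Lemma 2.1.** *Let $G=(F,\omega)$ and $G'=(F',\omega')$ be networks. Then $\operatorname{opt}(G)\le\operatorname{opt}(G')$ holds in every instance if and only if there is a random map $\varphi:F\to F'$ with $\mathbb E[\varphi\omega]\preceq\omega'$.*

*Proof.* Suppose $\varphi$ exists, and let $x$ be an optimal placement of $G'$. The random placement $x\circ\varphi$ of $G$ has expected cost at most $\operatorname{opt}(G')$.

Conversely, let $\delta\in\mathcal M(F')$. In the instance with $X=F'$, $d=\delta$, and $x_a=a$ we have
$$\min_\varphi\langle\varphi\omega,\delta\rangle=\operatorname{opt}(G)\le\operatorname{opt}(G')\le\langle\omega',\delta\rangle .$$
Apply the minimax theorem to $\langle\mathbb E[\varphi\omega]-\omega',\delta\rangle$, where one player chooses the distribution of $\varphi$ and the other chooses $\delta\in\mathcal M(F')$ with $\delta\le\mathbf 1$. It gives a distribution for which this expression is nonpositive for all such $\delta$, and hence on the whole cone. □

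A random map $\varphi:F\to F$ is *improving* if $\mathbb E[\varphi\omega]\preceq\omega$.

**Theorem 2.2.** *For a network with real weights and a compatible partition $\Pi$, the following are equivalent.*

1. *$\Pi$ is valid.*
2. *There is an improving random map all of whose values are constant on each block.*
3. *There is an improving random map one of whose values is constant on each block.*

*For rational weights, deciding validity is in NP. It takes polynomial time if the number of blocks without an existing facility is bounded.*

*Proof.* If $\Pi$ is valid, Lemma 2.1 gives a random map $\sigma:\Pi\to F$ with $\mathbb E[\sigma\pi\omega]\preceq\omega$. Then $\sigma\pi$ satisfies 2, and 2 implies 3.

Assume 3, and let $x$ be an optimal placement. Then $\mathbb E\,\Psi(x\circ\varphi)\le\Psi(x)$, while no placement costs less than $x$. Hence $x\circ\varphi$ is optimal for every value of $\varphi$, and 1 follows.

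By Carathéodory's theorem, $\binom{|F|}2+1$ values suffice in 2. Once they are guessed, the probabilities and the flow of § 1.1 are found by a linear program. If $r$ blocks contain no existing facility, there are only $|F|^r$ possible values, and all of them can be included in the program. □

**Example 2.3.** Let $A=\{a,b,c\}$ and $V=\{u,v\}$, and join each new facility to each existing one with weight 1. Move $u$ onto $v$ or $v$ onto $u$, with probability $1/2$ each. Then $\mathbb E[\varphi\omega]=\omega$, so $uv$ is a coincidence.

No single noninjective map is improving. To see this, take a node with two preimages, put it at distance 1 from all other nodes, and let the remaining distances be 0. The cost rises from 3 to 6 if this node is new, and from 2 to at least 3 otherwise.

**2.1. Former Results: Single Moves.** Sufficient conditions for a general metric go back to Witzgall [26] and Juel and Love [15]. They were extended by the attraction trees of Lefebvre, Michelot, and Plastria [18] and by Fliege [4, 5, 6].

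The flow test of [6, § 3.2], with a one-node kernel $k$, is the case of Theorem 2.2 in which $\omega\ge0$ and $\varphi$ is the single map that sends a set $U$ to $k$. In that case the capacities are the weights of the edges meeting $U$. The demand between $k$ and an outside node $s$ is the total weight between $U$ and $s$.

The minimax argument of Lemma 2.1 is familiar from vertex sparsification [3] and from valued constraint satisfaction [1]. Improving maps are also used in energy minimization [24].

## 3. The Reduced Network

We now show that the result of collapsing as far as possible does not depend on the choices made.

**Lemma 3.1.** *Let $G=(F,\omega)$ and $G'=(F',\omega')$ be irreducible and equivalent. If a random map $\varphi:F\to F'$ satisfies $\mathbb E[\varphi\omega]\preceq\omega'$, then all its values are isomorphisms.*

*Proof.* By Lemma 2.1 there is a random map $\varphi':F'\to F$ with $\mathbb E[\varphi'\omega']\preceq\omega$. Choose it independently of $\varphi$. Then $\varphi'\varphi$ and $\varphi\varphi'$ are improving.

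By Theorem 2.2, the fibers of any value of an improving map form a valid partition. Irreducibility therefore makes all values of both compositions injective. Hence all values of $\varphi$ and $\varphi'$ are bijections.

Bijections preserve the total weight, so
$$\langle\omega,\mathbf 1\rangle\le\langle\omega',\mathbf 1\rangle\le\langle\omega,\mathbf 1\rangle .$$
The linear form $\omega'-\mathbb E[\varphi\omega]$ is thus nonnegative on $\mathcal M(F')$ and vanishes at an interior point. It follows that $\omega'=\mathbb E[\varphi\omega]$, and likewise $\omega=\mathbb E[\varphi'\omega']$.

Bijections also preserve the Euclidean norm of the weight vector. Therefore $\|\omega'\|_2\le\|\omega\|_2\le\|\omega'\|_2$, and
$$\mathbb E\,\|\varphi\omega-\omega'\|_2^2=\|\omega\|_2^2-\|\omega'\|_2^2=0.\qquad\square$$

**Theorem 3.2.** *Collapse coincidences of a network $G$ one after another until none is left. The resulting network $G^*$ is unique up to isomorphism. Two networks are equivalent if and only if they lead to isomorphic networks in this way. No network equivalent to $G$ has fewer nodes or fewer edges than $G^*$.*

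*Proof.* Every outcome is irreducible and equivalent to $G$. By Lemmas 2.1 and 3.1, equivalent irreducible networks are isomorphic. This proves the first two statements. The last holds because collapsing increases neither the number of nodes nor the number of edges. □

We call $G^*=(F^*,\omega^*)$ the *reduced network* and denote its set of new facilities by $V^*$. It has the form $G/\Pi$ for a valid partition $\Pi$. For rational weights it is computable, by Theorem 2.2. The *reduced width* of $G$ is
$$t(G):=\operatorname{tw} I(G^*).$$

Two consequences of Lemma 3.1 will be needed.

**Lemma 3.3.** *Let $\Pi$ be valid and $G/\Pi$ irreducible. Then there is an improving random map each of whose values sends every block of $\Pi$ to a single node of that block.*

*Proof.* Take a random map $\sigma:\Pi\to F$ with $\mathbb E[\sigma\pi\omega]\preceq\omega$. Then $\pi\sigma$ is improving for $G/\Pi$, so its values are automorphisms. The map $\tilde\sigma:=\sigma(\pi\sigma)^{-1}$ satisfies $\tilde\sigma\pi\omega=\sigma\pi\omega$ and $\pi\tilde\sigma=\mathrm{id}$. Hence $\tilde\sigma\pi$ is as required. □

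**Lemma 3.4.** *If $G$ is irreducible, there is a $\delta\in\mathcal M(F)$ such that*
$$\langle\varphi\omega,\delta\rangle\ge\langle\omega,\delta\rangle+1\tag{3.1}$$
*for every map $\varphi:F\to F$ that is not an automorphism.*

*Proof.* Suppose not. By scaling, every $\delta$ then admits a nonautomorphism $\varphi$ with $\langle\varphi\omega,\delta\rangle\le\langle\omega,\delta\rangle$. The minimax theorem gives an improving random map whose values are not automorphisms. This contradicts Lemma 3.1. □

The next theorem is the source of the lower bounds in § 4. It says that once all coincidences are removed, metrics can simulate arbitrary cost tables on the remaining edges.

Let $E^*$ be the set of edges of $G^*$ with at least one end in $V^*$. For $y\in[M]^{V^*}$ and $e\in E^*$, let $y_e$ be the restriction of $y$ to the new ends of $e$. A *cost table* $z$ has one real coordinate $z_e(y_e)$ for every possible pair $(e,y_e)$. Put
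$$h(z):=\min_{y\in[M]^{V^*}}\ \sum_{e\in E^*}z_e(y_e).$$
Every $v\in V^*$ lies on an edge, since otherwise it would form a coincidence with any existing facility.

**Theorem 3.5.** *Let $G$ be a network with $V^*\neq\emptyset$. There are numbers $c$ and $\eta>0$ with the following property. For every $M\geq1$ and every cost table with $\|z\|_\infty\le\eta$, there is a metric $d_z$ on $X:=A\cup(V^*\times[M])$ such that, with $x_a=a$,*
$$\operatorname{opt}(G)=c+h(z).$$
*Each distance is an affine function of at most one coordinate of $z$. For rational weights, $c$, $\eta$, and the coefficients of these functions are rational and computable from $G$.*

*Proof.* We may assume $G=G^*$. Multiply the weak metric of Lemma 3.4 by $4\|\omega\|_1+1$ and call the result $\delta$. For rational weights it can be found by linear programming. Let $\eta:=\frac12\min_{e\in E^*}|\omega_e|$, and let $p:X\to F$ be the natural projection.

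A pair $(e,y_e)$ specifies two points of $X$, one above each end of $e$. On these two points put $\rho:=\frac32+z_e(y_e)/\omega_e$. On all other pairs of distinct points put $\rho:=\frac32$, and on the diagonal put $\rho:=0$. All nonzero values lie in $[1,2]$, so $\rho$ is a metric. Define
$$d_z(\xi,\xi'):=\delta(p(\xi),p(\xi'))+\rho(\xi,\xi').$$

Let $x$ be a placement and $\varphi:=p\circ x$. The cost of $x$ is $\langle\varphi\omega,\delta\rangle$ plus a term of absolute value at most $2\|\omega\|_1$. If $x$ is optimal, the choice of $\delta$ therefore forces $\varphi$ to be an automorphism.

In that case $x\circ\varphi^{-1}$ has the same cost as $x$, and it has the form $v\mapsto(v,y_v)$ for some $y$. A placement of this form costs
$$\langle\omega,\delta\rangle+\tfrac32\langle\omega,\mathbf 1\rangle+\sum_{e\in E^*}z_e(y_e).\qquad\square$$

## 4. The Complexity of the Location Problem

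Throughout this section the weights may have either sign, and $N:=|X|$.

**4.1. An Efficient Algorithm.** If $G^*$ is known, dynamic programming over a tree decomposition solves the problem with $O(N^{t(G)+1})$ operations, where the constant depends on $G$. We will see in § 5 that $G^*$ is hard to find. The optimal value can be computed without it.

Fix $k\ge3$. We use the following linear program of Sherali–Adams type [25]. For every $S\subseteq V$ with $|S|\le k$, its variables describe a probability distribution $\lambda_S$ on $X^S$. For $S'\subseteq S$, the distribution $\lambda_{S'}$ must be the marginal of $\lambda_S$. Existing facilities stay at their known locations. Let $\delta_\lambda(f,g)$ be the expected distance between $f$ and $g$. The program minimizes $\langle\omega,\delta_\lambda\rangle$. For fixed $k$ it has polynomial size.

**Theorem 4.1.** *If $k\ge\max\{3,t(G)+1\}$, the value of this linear program is $\operatorname{opt}(G)$.*

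*Proof.* Every placement gives a feasible point, so the value is at most $\operatorname{opt}(G)$.

Let $\lambda$ be feasible. Any three facilities have a joint distribution, so $\delta_\lambda\in\mathcal M(F)$. Apply the equivalence of $G$ and $G^*$ to the instance with sites $F$ and weak metric $\delta_\lambda$. We obtain a map $\sigma:F^*\to F$ with
$$\langle\sigma\omega^*,\delta_\lambda\rangle\le\langle\omega,\delta_\lambda\rangle .$$

Take a tree decomposition of $I(G^*)$ with bags of size at most $k$. For each bag $B$, the solution $\lambda$ defines a distribution of $(x_{\sigma(v)})_{v\in B}$. These distributions agree on the intersections of bags. Sample them from a root downwards, conditioning each bag on its intersection with the parent bag. The result is a random placement of $G^*$ in $X$ with the prescribed distribution on every bag.

The new ends of each edge lie in a common bag. The expected cost of this placement is therefore $\langle\sigma\omega^*,\delta_\lambda\rangle$. Hence $\operatorname{opt}(G)=\operatorname{opt}(G^*)\le\langle\omega,\delta_\lambda\rangle$. □

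**4.2. The Polynomially Solvable Classes.** A *binary constraint problem* on a graph $H$ prescribes a relation on $[M]$ for each edge. It asks for values at the vertices that satisfy all relations. We use two published results. In both, $\mathcal H$ is a recursively enumerable class of graphs of unbounded treewidth, and $f$ is any computable function.

* Unless $\mathrm{FPT}=\mathrm W[1]$, these problems cannot be decided for $H\in\mathcal H$ in time $f(H)M^{O(1)}$ (Grohe, Schwentick, and Segoufin [9]; Grohe [8]).
* Unless the exponential time hypothesis fails, they cannot be decided in time $f(H)M^{o(\operatorname{tw}H/\log\operatorname{tw}H)}$ (Marx [19]).

**Theorem 4.2.** *Let $\mathcal N$ be a recursively enumerable class of networks with rational weights. Consider inputs of length $L$ consisting of a network $G\in\mathcal N$ and an instance with a table of rational distances. If $\mathrm{FPT}\neq\mathrm W[1]$, the following are equivalent.*

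1. *The reduced width is bounded on $\mathcal N$.*
2. *The optimal value can be computed in time $L^{O(1)}$.*
3. *An optimal placement can be computed in time $f(G)L^{O(1)}$ for some computable $f$.*

*Statement 1 implies 2 and 3 without any hypothesis. If 1 fails and the exponential time hypothesis holds, the optimal value cannot be computed in time $f(G)L^{o(t(G)/\log t(G))}$ for any computable $f$.*

*Proof.* Assume 1. Then 2 follows from Theorem 4.1. For 3, compute a valid $\Pi$ with $G/\Pi$ irreducible, which takes time depending on $G$ only. Solve $G/\Pi$ by dynamic programming, and give each node the location of its block.

Now assume that 1 fails. The graphs $I(G^*)$ with $G\in\mathcal N$ form a recursively enumerable class $\mathcal H$ of unbounded treewidth. Let a binary constraint problem on a nonempty graph $H\in\mathcal H$ be given. Enumerate $\mathcal N$ until a network $G$ with $I(G^*)\cong H$ appears, and compute the constants of Theorem 3.5. The time needed depends on $H$ only.

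Put $z_e(y_e):=\eta$ if $e$ is an edge of $H$ and $y_e$ violates its relation. Let all other coordinates of $z$ be 0. The constraints are satisfiable if and only if $\operatorname{opt}(G)=c$ for the metric $d_z$.

This input has length at most $g(H)M^{O(1)}$ for a computable $g$, and $t(G)=\operatorname{tw}H$. The first cited result excludes 2 and 3, and the second gives the last assertion. □

Corollary 5.5 will show that the factor $f(G)$ in 3 cannot in general be dropped, unless $\mathrm P=\mathrm{NP}$.

**4.3. The Exact Exponent of Dynamic Programming.** For dynamic programming the exponent can be determined exactly, without any hypothesis.

Fix $G$, a set of $N$ sites, and distinct known locations among them. A *min-plus recursion* is a finite list of functions of the distance table. Each entry is one of the following:

* an arbitrary affine function;
* $\alpha g+\beta g'$, with constants $\alpha,\beta>0$;
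* $\min\{g,g'\}$.

Here $g$ and $g'$ are earlier entries, not necessarily distinct. The recursion *solves* $G$ if its last entry equals $\operatorname{opt}(G)$ for every weak metric on the sites. It may be tailored to $G$ and $N$ in any way.

**Theorem 4.3.** *For every network $G$ with real weights, the shortest min-plus recursion that solves $G$ on $N$ sites has length $\Theta(N^{t(G)+1})$ as $N\to\infty$. The constants depend on $G$ only.*

*Proof.* Let $t:=t(G)$. The upper bound is dynamic programming on $G^*$. For $t=-1$ the optimal value is a single affine function.

Let $t\ge0$, and consider a recursion of length $\ell$ that solves $G$. Put $M:=\lfloor(N-|A|)/|V^*|\rfloor$ and assume $M\ge2$. We show that $10\ell\ge M^{t+1}$.

*Step 1: passing to polytopes.* Substitute the metrics $d_z$ of Theorem 3.5, letting any surplus sites be copies of a known location. The last entry then equals $c+h(z)$ near $z=0$.

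Replace each entry by its directional derivative at $z=0$. A minimum becomes the minimum of the two derivatives, or a copy of one of them. We obtain a recursion of length $\ell$ whose affine entries are linear and whose last entry is $h$.

Each entry now has the form $z\mapsto\min_{p\in P}\langle p,z\rangle$ for a unique polytope $P$. The three kinds of entries correspond to points, Minkowski sums $\alpha P+\beta Q$, and hulls $\operatorname{conv}(P\cup Q)$. The last polytope is
$$Z:=\operatorname{conv}\{\chi_y\mid y\in[M]^{V^*}\},$$
where $\chi_y$ is 1 in the coordinates $(e,y_e)$, $e\in E^*$, and 0 elsewhere.

Let $b(P)$ be the vector of coordinatewise minima of $P$, and replace each $P$ by $P-b(P)$. Sums remain sums. For $R=\operatorname{conv}(P\cup Q)$, we first add the nonnegative points $b(P)-b(R)$ and $b(Q)-b(R)$ to the two translated operands and then take the hull. Moreover, $b(Z)=0$ since $M\ge2$. We thus have a list of at most $5\ell$ polytopes in the nonnegative orthant that ends with $Z$.

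*Step 2: a tree for each $y$.* Fix $y$. We build a rooted tree in which each node $\nu$ carries an entry $P_\nu$, a vertex $p_\nu$ of $P_\nu$, and a factor $\alpha_\nu>0$. The root carries $(Z,\chi_y,1)$.

* If the entry is a sum $\alpha P+\beta Q$, write $p_\nu=\alpha p+\beta q$ with vertices $p$ of $P$ and $q$ of $Q$. The two children carry $(P,p,\alpha_\nu\alpha)$ and $(Q,q,\alpha_\nu\beta)$.
* If it is a hull, then $p_\nu$ is a vertex of one operand. The only child carries this operand, with the same vertex and factor.
* Entries of the first kind give leaves.

At an inner node, $\alpha_\nu p_\nu$ is the sum of the corresponding vectors of the children. By induction from the root,
$$\chi_y+\alpha_\nu(P_\nu-p_\nu)\subseteq Z\qquad\text{and}\qquad 0\le\alpha_\nu p_\nu\le\chi_y .\tag{4.1}$$
So $\alpha_\nu p_\nu$ is supported on the coordinates $(e,y_e)$. Denote its values there by $\lambda_\nu(e)$.

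For a leaf $\nu$, let $\partial\nu$ be the set of $v\in V^*$ that lie on an edge with $\lambda_\nu>0$. For an inner node, let $\partial\nu$ be the set of $v\in V^*$ such that $\lambda_\nu$ is not constant on the edges at $v$.

*Step 3: an entry determines $y$ on $\partial\nu$.* Suppose that a node $\nu$ in the tree of $y$ and a node $\nu'$ in the tree of $y'$ carry the same entry. We claim that $y$ and $y'$ agree on $\partial\nu$.

For leaves, $p_\nu=p_{\nu'}$, and the claim follows by comparing supports. For inner nodes, let $y_v\ne y'_v$. For an edge $e$ at $v$, let $m_e$ be the sum of those coordinates belonging to $e$ in which $v$ has the value $y_v$. On $Z$, the linear function $m_e$ is the same for all edges $e$ at $v$. By (4.1), the point $\chi_y+\alpha_\nu(p_{\nu'}-p_\nu)$ lies in $Z$, and there $m_e=1-\lambda_\nu(e)$. Hence $\lambda_\nu$ is constant on the edges at $v$, that is, $v\notin\partial\nu$.

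*Step 4: some node determines $t+1$ coordinates.* Put $S_\nu:=\partial\nu$ for a leaf. For an inner node, let $S_\nu$ be the union of the sets $\partial\mu$ over its children $\mu$. In both cases $\partial\nu\subseteq S_\nu$. We claim that the tree of $y$ has a node with $|S_\nu|\ge t+1$.

Suppose not, and take a bramble of $I(G^*)$ as in § 1.4. For each $\nu$, some member $Y$ is disjoint from $\partial\nu$. Since $Y$ is connected, $\lambda_\nu$ is constant on the nonempty set of edges meeting $Y$. Any two members meet a common edge, so this constant $\bar\lambda_\nu$ does not depend on the choice of $Y$.

At a leaf, $\bar\lambda_\nu=0$. At an inner node we may choose $Y$ disjoint from $S_\nu$, which shows that $\bar\lambda_\nu$ is the sum of the constants of the children. Hence the constant at the root is 0. But $\lambda\equiv1$ at the root, a contradiction.

*Step 5: counting.* For each $y$ choose a node $\nu$ as in Step 4. Assign to $y$ the entry of $\nu$ if $\nu$ is a leaf, and the set of entries of its children otherwise. What is assigned is a single entry or the pair of operands of an entry, so there are at most $10\ell$ possibilities.

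By Step 3, every $y'$ with the same assignment as $y$ agrees with $y$ on $S_\nu$. Each possibility is therefore used by at most $M^{|V^*|-t-1}$ vectors $y$. This gives $10\ell\ge M^{t+1}$. □

Identifying vertices of a graph can increase its treewidth. Complete collapsing never does.

**Corollary 4.4.** *Every network $G'$ equivalent to $G$ satisfies $\operatorname{tw}I(G')\ge t(G)$.*

*Proof.* Dynamic programming on $G'$ gives a recursion of length $O(N^{\operatorname{tw}I(G')+1})$ that solves $G$. □

In [6, § 5.5], coincidence tests are recommended as a way of saving distance calculations in discrete spaces. The possible saving can now be stated up to a constant factor.

**Corollary 4.5.** *Fix $G$ with $t(G)\ge0$. The number of distances that a deterministic algorithm must read, in the worst case, to find the optimal value on $N$ sites is $\Theta(N)$ if $t(G)=0$ and $\Theta(N^2)$ otherwise.*

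*Proof.* If $t(G)=0$, the distances to the known locations suffice. For the lower bounds, run the algorithm on the metric $d_z$ with $z=0$, choosing $M$ and the surplus sites as above. Lowering any one coordinate of $z$ to $-\eta$ changes the optimal value. The algorithm must therefore read a distance for every coordinate. There are at least $M$ coordinates, and at least $M^2$ if $t(G)\ge1$. □

**4.4. Former Results.** Dynamic programming for structured interaction graphs is classical in location theory; see Chhajed and Lowe [2]. Karzanov [16] and Hirai [11] classified the graph metrics for which the problem is easy for all nonnegative weights. Theorem 4.2 treats the opposite situation, in which the weights are restricted and the metric is arbitrary.

The closest earlier work is that of Carbonnel, Romero, and Živný [1], which extends Grohe's theorem [8] to valued constraints. They prove that valued structures have unique cores, that bounded treewidth of the core characterizes tractability, and that Sherali–Adams programs solve the tractable cases. The plan of § 3 and of Theorems 4.1 and 4.2 is taken from there.

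Their results do not give ours. Their equivalence refers to arbitrary cost functions, so it includes none of the reductions that rest on the triangle inequality, and their hard instances need not be metric. Lemma 3.1 and Theorem 3.5 bridge this gap, also for negative weights.

The exchange argument in Theorem 4.3 descends from Jerrum and Snir [14]. Komarath, Pandey, and Rahul [17] obtained the exponent $\operatorname{tw}+1$ for monotone arithmetic circuits computing homomorphism polynomials. For the polytope view of such circuits, see [12]. In our setting a recursion need only be correct on metrics, and it may split weights and use negative coefficients. The translation in Step 1 and the bramble in Step 4 handle these last two possibilities.

## 5. Finding the Coincidences

We encode a graph in a network that collapses almost completely if the graph is 3-colorable, and is irreducible otherwise.

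**5.1. The Construction.** Call a graph with at least one edge *admissible* if every edge lies in a triangle and the deletion of any clique with at most two vertices, including the empty clique, leaves the graph connected.

**Lemma 5.1.** *Deciding 3-colorability is NP-hard for admissible graphs, even if two distinct vertices $u_0,v_0$ are given that have the same color in every 3-coloring.*

*Proof.* The problem is NP-hard for general graphs [7]. Order the vertices of a given graph cyclically, and join consecutive ones by new paths of length two. The result is 2-connected, and its 3-colorability is unchanged.

Now replace each edge $uv$ by a strip $u=s_0,s_1,s_2,s_3,s_4=v$, in which $s_i$ and $s_j$ are adjacent if $1\le|i-j|\le2$. Every edge lies in a triangle. In a 3-coloring of a strip, $s_3$ has the color of $s_0$, and $s_4$ that of $s_1$. A coloring of the ends therefore extends if and only if their colors differ. Take $s_0$ and $s_3$ of one strip as $u_0$ and $v_0$.

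A clique with at most two vertices lies in one strip and contains at most one of its ends. After its deletion, the remaining ends of all strips are still connected to each other, by 2-connectivity. It remains to connect the surviving inner vertices of any strip to a surviving end.

The vertex $s_2$ is adjacent to both ends. The vertex $s_1$ is adjacent to $s_0$. If $s_0$ was deleted, then $s_4$ and one of $s_2,s_3$ survive, and they connect $s_1$ to $s_4$. The vertex $s_3$ is symmetric to $s_1$. □

Let $\Gamma$ be admissible, with vertex set $U$ and triangles $T_1,\dots,T_q$. Give $T_j$ the weight
$$\tau(T_j):=2^{\,j+2qj^2}.$$
For $j\ne k$, the product $\tau(T_j)\tau(T_k)$ determines $j+k$ and $j^2+k^2$, and hence the pair $\{j,k\}$. Let $m_u$ be the total weight of the triangles containing $u$. For $u\neq v$, let $w_{uv}$ be the total weight of those containing both $u$ and $v$. Then $\sum_{v\ne u}w_{uv}=2m_u$.

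The network $G_\Gamma$ has $A=\{a_1,a_2,a_3\}$ and $V=U\times\{1,2,3\}$. We call $U\times\{i\}$ the $i$th *layer*. The node $(u,i)$ is joined to $a_i$ with weight $12m_u$, and to each of the other two existing facilities with weight $8m_u$. In addition there are the following *inner edges*:

* $(u,1)(u,2)$ and $(u,2)(u,3)$, with weight $m_u$, for each $u\in U$;
* $(u,3)(v,1)$, with weight $w_{uv}$, for each ordered pair of adjacent vertices.

The inner edges at $(u,i)$ have total weight at most $3m_u$.

For any graph $\Gamma'$ with vertex set $U'$, define a space $X(\Gamma')$ on $A\cup(U'\times\{1,2,3\})$, with $x_a=a$, as follows.

* Distinct points of $A$ have distance 3.
* A point of layer $i$ has distance 1 from $a_i$ and distance 2 from the rest of $A$.
* The pairs $(u,1)(u,2)$ and $(u,2)(u,3)$ have distance 1, and so do the pairs $(u,3)(v,1)$ with $u,v$ adjacent in $\Gamma'$.
* All other pairs have distance 2.

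This is a metric. It remains one if distances between layer points are changed within $[1,2]$.

**5.2. The Coincidences of $G_\Gamma$.** Let $b$ be the sum of $44m_u$ over all nodes $(u,i)$, plus the total weight of the inner edges.

**Lemma 5.2.** *Every placement of $G_\Gamma$ in $X(\Gamma')$ costs at least $b$. Equality holds exactly for the placements $(u,i)\mapsto(\psi(u),i)$, where $\psi:\Gamma\to\Gamma'$ is a graph homomorphism.*

*Proof.* The three edges from $(u,i)$ to $A$ cost $44m_u$ if the node is placed in layer $i$. They cost $48m_u$ if it is placed in another layer or at $a_i$, and $60m_u$ at another point of $A$.

An inner edge with both ends in their own layers has length at least 1. Compared with $b$, a node outside its own layer thus adds at least $4m_u$ and saves at most $3m_u$. So the cost is at least $b$. Equality holds if and only if all nodes are in their own layers and all inner edges have length 1, which is the stated condition. □

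**Lemma 5.3.** *Let $\varphi$ be an improving random map of $G_\Gamma$. Each value of $\varphi$ has the form $(u,i)\mapsto(\psi(u),i)$ with a homomorphism $\psi:\Gamma\to\Gamma$. Moreover, $\mathbb E[\varphi\omega]_e=\omega_e$ for every inner edge $e$.*

*Proof.* Regard the values of $\varphi$ as placements in $X(\Gamma)$. The identity costs $b$, so their expected cost is at most $b$. The first claim follows from Lemma 5.2.

Now raise the length of one inner edge $e$ from 1 to 2. The identity then costs $b+\omega_e$, and $\varphi$ costs $b+(\varphi\omega)_e$. Hence $\mathbb E[\varphi\omega]_e\le\omega_e$. Since inner edges are mapped to inner edges, the two sides have the same sum over all inner edges. Thus each inequality is an equality. □

**Theorem 5.4.** *Consider networks with three existing facilities and positive integer edge weights written in binary. It is NP-hard to distinguish those whose reduced network has at most nine new facilities from those that are irreducible. It is NP-complete to decide whether a given pair is a coincidence, and also whether any coincidence exists.*

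*Proof.* The network $G_\Gamma$ can be constructed in polynomial time.

*Suppose that $\Gamma$ is 3-colorable.* Fix a coloring, and let $\Theta$ be the total weight of all triangles. Choose a triangle $T$ with probability $\tau(T)/\Theta$. Let $\psi$ send each vertex to the vertex of $T$ with the same color, and let $\varphi$ act as $\psi$ in each layer.

Every triangle contains each color once. Therefore the $m_u$ sum to $\Theta$ over each color class, and the $w_{uv}$ sum to $\Theta$ between any two classes. A vertex $u$ belongs to $T$ with probability $m_u/\Theta$, and a pair $uv$ with probability $w_{uv}/\Theta$. It follows that
$$\mathbb E[\varphi\omega]=\omega.\tag{5.1}$$
By Theorem 2.2, each color class can be collapsed in each layer, all simultaneously. This leaves nine new facilities. In particular, $(u_0,1)$ and $(v_0,1)$ form a coincidence.

*Suppose, conversely, that $G_\Gamma$ has a coincidence.* We show that $\Gamma$ is 3-colorable. Take a nontrivial valid partition $\Pi$ with irreducible quotient, and an improving map $\varphi$ as in Lemma 3.3.

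The fibers of every value of $\varphi$ are the blocks of $\Pi$. By Lemma 5.3, these are the singletons of $A$ and the sets $B\times\{i\}$, where $B$ runs through a partition of $U$. We call the sets $B$ *classes*. The random homomorphism $\psi$ sends each class to one of its own vertices. In particular, the classes are independent sets.

Write $w(u,C)$ and $w(B,C)$ for the corresponding sums of the $w_{uv}$. Let $B$ and $C$ be adjacent classes, $u\in B$, and $v\in C$. Lemma 5.3 gives
$$w(B,C)\cdot\Pr[\psi(B)=u,\ \psi(C)=v]=w_{uv}.$$
If $u$ and $v$ are not adjacent, both sides vanish. Summing over $v\in C$ yields
$$w(u,C)=\Pr[\psi(B)=u]\cdot w(B,C).\tag{5.2}$$
Every vertex has a neighbor, so $\Pr[\psi(B)=u]>0$ for all $u\in B$.

Let $B$ contain two vertices $u\neq u'$, and let $C$ and $C'$ be classes adjacent to $B$. By (5.2),
$$w(u,C)\,w(u',C')=w(u,C')\,w(u',C)>0.\tag{5.3}$$
Let $\mathcal T(u,C)$ be the set of triangles that contain $u$ and meet $C$. Since $C$ is independent, $w(u,C)$ is the total weight of this set.

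No triangle contains both $u$ and $u'$. By the choice of $\tau$, each side of (5.3) therefore expands into a sum of distinct powers of two, each of which identifies a pair of triangles. Uniqueness of binary expansions gives
$$\mathcal T(u,C)\times\mathcal T(u',C')=\mathcal T(u,C')\times\mathcal T(u',C).$$
All four sets are nonempty, so $\mathcal T(u,C)=\mathcal T(u,C')$. Thus a triangle through $u$ meets every class adjacent to $B$. We have shown that *a class with more than one vertex has exactly two adjacent classes, and these are adjacent to each other.*

Since $\Pi$ is nontrivial, such a class $B$ exists. Let $C$ and $C'$ be its adjacent classes, and let $K$ be the union of those among $C,C'$ that are singletons. Then $K$ is a clique with at most two vertices.

By the statement just proved, no vertex of $(B\cup C\cup C')\setminus K$ has a neighbor outside $B\cup C\cup C'$. As $\Gamma-K$ is connected, $U=B\cup C\cup C'$. This is a 3-coloring.

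All hardness claims now follow from Lemma 5.1. Membership in NP follows from Theorem 2.2. □

**Corollary 5.5.** *On the class of rationally weighted networks whose reduced network has at most nine new facilities, the optimal value is computable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, an optimal placement is not, even for positive weights and one fixed space with twelve sites.*

*Proof.* The first claim follows from Theorem 4.1. If $\Gamma$ is 3-colorable, then $G_\Gamma$ belongs to the class. By Lemma 5.2, each of its optimal placements in $X(K_3)$ yields a 3-coloring. We could therefore decide 3-colorability by running a polynomial time placement algorithm for its allotted time and checking the output. □

**Remark 5.6.** The large weights are used only to exploit (5.3). With $\tau\equiv1$, the classes are still independent sets, so $|V^*|\le9$ still holds if and only if $\Gamma$ is 3-colorable. Deciding whether $|V^*|\le9$ is thus NP-complete for polynomially bounded weights as well.

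**Remark 5.7.** For nonnegative weights, three existing facilities are needed. With one, all new facilities can be collapsed into it. With two, say $a$ and $a'$, a maximum flow shows that every placement costs at least $d(x_a,x_{a'})$ times the capacity of a minimum cut. The two sides of that cut therefore form a valid partition.

**5.3. Former Results.** Michelot and Plastria [20] showed that detecting attraction trees is NP-complete. Their result concerns one type of certificate, whereas Theorem 5.4 concerns the coincidences themselves. The analogous question for unweighted graph homomorphisms, whether a graph retracts to a proper subgraph, is NP-complete by a theorem of Hell and Nešetřil [10].

Our results confirm, for complete reduction, the expectation expressed in [6, § 5.2]. A proposed reduction to at most nine new facilities can be checked in polynomial time by Theorem 2.2, but finding one is NP-hard.

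The networks $G_\Gamma$ also show how much the tests based on a single move can miss. By Lemma 5.3, a deterministic improving map of $G_\Gamma$ covers every inner edge, so it is a bijection. Such tests therefore detect nothing. On the other hand, $\Gamma$ is a minor of $I(G_\Gamma)$. Starting Lemma 5.1 from large complete bipartite graphs, we obtain interaction graphs of arbitrarily large treewidth whose networks reduce to at most nine new facilities.

## 6. Conclusions

For unconstrained problems with one symmetric metric, dimension reduction based on the weights has a unique end point. No equivalent network has fewer nodes, fewer edges, or an interaction graph of smaller treewidth. In finite spaces this treewidth determines the exponent of min-plus recursions. If $\mathrm{FPT}\ne\mathrm W[1]$, it also determines the recursively enumerable classes on which the optimal value is computable in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial time test finds all coincidences.

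The lower bounds of § 4 use the freedom to choose the metric. They do not apply to a prescribed space such as the Euclidean plane, where further coincidences can occur. For unrestricted algorithms, a factor of order $\log t$ remains between the exponents of the upper and lower bounds. This gap is inherited from [19].
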